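# The Price of Forgetting the Domain: Representation Risk and Distribution Memorization in Multi-Source Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much cross-entropy risk a representation must pay to hide which of $m$ domains its input came from. Known lower bounds charge this price to label shift, and vanish when the label marginals agree. We give a formula for the entire trade-off between risk and retained domain information, for noisy labels and any number $K$ of classes. The formula is achievable for every family of distinguishable sources. It is optimal for every such family once the classes of each source are relabeled at random. Both statements hold up to an explicit error, which is of lower order when the Bayes risk is bounded and $m,K$ grow at polynomially related rates.

Without label shift, the worst case has a closed form. Perfect alignment costs $\varepsilon\log\min(m,K)$ bits, where $\varepsilon$ is the Bayes error. For $K\ge m$, the whole frontier is the error–reject curve of the Bayes classifier, scaled by $\log m$. For the risk decomposition of Wu et al., we deduce that removing the singular part of a representation shift is nearly free, whereas aligning the absolutely continuous part has an unbounded price.

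## 1 Introduction

A standard way to learn from several domains is to pass the input through a representation $\phi$ and to fit a predictor on top. Domain adversarial training (DANN [6]) also asks that $\phi$ reveal little about the domain. To explain when this helps, Wu et al. [13] equip $\phi$ with the Bayes predictor $f^s_\phi$ of a source $s$, and prove that its cross-entropy risk on a domain $t$ is

$$
R^t(f^s_\phi\circ\phi)=\underbrace{R^s(f^s_\phi\circ\phi)}_{\text{source risk}}+\underbrace{\mathrm{KL}^{s,t}_\phi+\delta^{s,t}_\phi}_{\text{conditional label divergence}}+\underbrace{\mu^{s,t}_\phi}_{\text{covariate shift}}. \tag{1}
$$

Their analysis points to two opposite dangers. A representation that records the domain can fail to generalize, which they call *distribution memorization*. A representation that is forced to forget the domain may be distorted too much, because DANN does not separate the singular part of the shift from its absolutely continuous part.

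Identity (1) describes one representation at a time, so it cannot tell whether a better choice of $\phi$ avoids both dangers. The known impossibility results [11, 15, 16] do range over all representations, but they need different label marginals. This leaves a basic question: *what is the least risk of a representation that remembers at most $b$ bits about the domain?*

The answer involves an obstruction other than label shift. When the label is uncertain, a good predictor must name the plausible alternatives to its first guess. If different domains confuse different classes, those alternatives identify the domain.

### 1.1 Overview of our theory and results

**General sources.**

- We define a function $F(b)$ from the statistics of the most likely labels within each source. It bounds the least risk from above for every family of distinguishable sources. After a random relabeling of each source, it also bounds the risk of *every* representation from below (Theorem 1). No parametric model is assumed.
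- For noiseless labels, $F$ reduces to the known label-shift line. With noise, the gap above that line is unbounded. We solve one family exactly for every $m$ (Example 1).

**Sources without label shift.**

- We obtain the worst-case frontier in closed form, for all relative sizes of $m$ and $K$ (Theorem 2). For $K\ge m$, it is attained by memorizing the domain on the inputs where a classifier with a reject option would abstain (Corollary 1).
- The obstruction extends beyond the logarithmic loss. After alignment, a list of $m^{0.99}$ guesses can be asymptotically no more accurate than one guess from the raw input, although two guesses from the raw input are always enough (Corollary 2).
- The same frontier governs the terms of (1), and it separates the two parts of the covariate shift (Corollary 3).

Proofs are in Appendices A and B.

## 2 Preliminaries

**Sources.** There are $m\ge2$ distributions $P_1,\dots,P_m$ on $\mathcal X\times[K]$, where $\mathcal X$ is a standard Borel space and $K\ge2$. The index $E$ is uniform on $[m]$, and $(X,Y)\sim P_E$. We write $P$ for this pooled law.

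Except in Section 4.3, the sources are *distinguishable*: $E$ is a function of $X$, as when the supports are disjoint. Any family becomes distinguishable if we append $E$ to the input. This only enlarges the set of representations, so lower bounds for the enlarged inputs apply to the original ones.

Logarithms are in base 2, and $h$ is the binary entropy. We put

$$M=\log m,\qquad \kappa=\log K,\qquad c=\min(M,\kappa),\qquad D=2+\log(mK).$$

Constants in $O(\cdot)$ are universal unless stated otherwise.

**Representations.** A representation $\Phi=\phi(X)$ is any measurable function of $X$ and an independent random seed. The best predictor shared by all sources has average risk $H(Y\mid\Phi)$. We measure distribution memorization by $I(E;\Phi)$, which is zero exactly when all sources have the same feature distribution. The *risk–memorization frontier* is

$$R^*(b)=\inf\{H(Y\mid\Phi): I(E;\Phi)\le b\},\qquad b\ge 0.$$

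With an unrestricted predictor and discriminator, the DANN objective with weight $\lambda$ equals $H(Y\mid\Phi)+\lambda I(E;\Phi)$ up to a constant. Its optimal value is therefore determined by $R^*$.

**Ranked labels.** For each input $x$, order the labels as $y_1(x),\dots,y_K(x)$ so that their posterior probabilities satisfy $p_1(x)\ge\dots\ge p_K(x)$. Ties are broken by a fixed measurable rule, and $p_i=0$ for $i>K$. Let

$$\varepsilon_j(x)=\sum_{i>j}p_i(x),\qquad \eta_j=\mathbb E\,\varepsilon_j(X),\qquad \varepsilon=\eta_1,\qquad H=H(Y\mid X).$$

Thus $\eta_j$ is the Bayes top-$j$ error. Since $p_i\le1/i$, we have $\eta_j\le H/\log(j+1)$. We call the law of $(p_1,\dots,p_K)$ the *confidence profile*.

**Random relabeling.** A random relabeling replaces $Y$ by $\sigma_E(Y)$, where $\sigma_1,\dots,\sigma_m$ are independent uniform permutations of $[K]$. It keeps the difficulty of each source and makes the confusions of different sources unrelated. Any model in which the sources are generated independently, each with exchangeable classes, is invariant under this operation. The representation is always chosen after the permutations are known.

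## 3 The Risk–Memorization Frontier

### 3.1 A formula for the frontier

We first measure how characteristic a tuple of plausible labels is of its source.

**Definition 1 (Confusion information).** For an input $x$ of source $e$ and $S\subseteq[K]$, write $y_S=(y_i)_{i\in S}$ and let

$$\iota_S(x)=\log\Big(K^{|S|}\,P_e\big[y_S(X)=y_S(x)\big]\Big),\qquad \iota_\emptyset=0 .$$

Suppose that a representation narrows each $y_i(x)$ down to a list of $2^{r_i}$ candidates. Its loss is then about $\sum_ip_ir_i$. There are two ways to fill the lists so that the tuple $y_S$ is hidden.

- Filling them with random labels leaves about $\iota_S-\sum_{i\in S}r_i$ bits exposed.
- Filling list $i$ with labels taken from $2^{r_i}$ other sources leaves about $M-r_i$ bits exposed.

This motivates the next definition.

**Definition 2 (List plans).** For $r\in[0,\infty)^K$, write $r(S)=\sum_{i\in S}r_i$ and let

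$$
\operatorname{mem}(x,r)=\max_{S\subseteq[K]}\ \min\Big\{\iota_S(x)-r(S),\ \ M-\max_{i\in S}r_i\Big\}, \tag{2}
$$

where the empty set contributes $0$. A *plan* is a randomized choice of $r$ given $X$. Define

$$F(b)=\inf\Big\{\mathbb E\sum_ip_i(X)\,r_i\ :\ \mathbb E\operatorname{mem}(X,r)\le b\Big\}.$$

The function $F$ is unchanged by relabeling any source. Apart from the scalar budget, its definition involves no interaction between different sources.

**Lemma 1 (Basic properties).**

1. The quantity $\operatorname{mem}(x,r)$ lies in $[0,M]$ and is nonincreasing in $r$.
2. The maximum in (2) may be restricted to sets $S$ on which every $r_i<c$. In particular, capping the coordinates at $c$ does not change it.
3. For $b,s\ge0$, we have $F(b+s)\le F(b)\le F(b+s)+s$.

The next two lemmas show that plans and representations can be converted into each other.

**Lemma 2 (From plans to representations).** For every $L\in[K]$ and $b\ge0$,

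$$R^*(b)\le F(b)+H+c\,\eta_L+O(L\log D).$$

**Lemma 3 (From representations to plans).** Fix $L\in[K]$. With probability at least $1-1/(mK)$ over a random relabeling, the following holds for every representation and every rule that ranks the $K$ labels given $\Phi$. Set

$$r_i=\lceil\log \operatorname{rank}\sigma_E(y_i(X))\rceil\quad(i\le L),\qquad r_i=c\quad(i>L).$$

Then $\mathbb E\operatorname{mem}(X,r)\le I(E;\Phi)+O(L\log D)$.

Together they give our main result.

**Theorem 1 (The frontier).** Consider any $m$ distinguishable sources, and let $\Gamma=\min_{L\in[K]}\{L\log D+c\,\eta_L\}$.

**(a)** For every $b\ge0$,

$$R^*(b)\le F(b)+H+O(\Gamma).$$

**(b)** After a random relabeling, with probability at least $1-1/(mK)$, simultaneously for every $b\ge0$,

$$R^*(b)\ge F(b)-O(\Gamma).$$

So $F$ is both the typical frontier and the worst frontier over all ways of matching the classes of the given sources.

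The natural scale of $F$ is $c=\log\min(m,K)$. If each posterior is supported on a bounded number of labels, the error is $O(\log\log(mK))$. More generally, suppose that $H$ is bounded and $\log D=o(c)$. Taking $L=\lceil\sqrt{c/\log D}\,\rceil$ then shows that the error is $o(c)$.

### 3.2 Comparison with existing bounds

**Label-shift bounds.** Zhao et al. [15] proved that alignment forces errors when label marginals differ, and Phung et al. [11] extended this to multiple sources. The closest work to ours is that of Zhao et al. [16], who study the feasible pairs $(I(Y;\Phi),I(E;\Phi))$, with classification results centered on noiseless labels. The information form of the label-shift obstruction is

$$
H(Y\mid\Phi)=H(Y\mid\Phi,E)+I(Y;E\mid\Phi)\ \ge\ H+\big(I(E;Y)-I(E;\Phi)\big)_+ . \tag{3}
$$

For noiseless labels, we can set $r_i=c$ for $i\ge2$ at no cost. If each source is uniform on $K/G$ labels, this gives $F(b)=(\log\min(G,m)-b)_+$, a line of the form (3). When the label marginals agree, (3) gives only the Bayes risk. The sets $S$ with two or more elements in (2) account for what it misses.

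**Examples of failure.** Johansson et al. [7] and Wu et al. [13] discuss problems with both a good and a bad aligned representation, which unlabeled data cannot tell apart. In the examples below, *every* aligned representation is bad, even with unlimited labels from all domains. Appendix C discusses further work and credits the tools we use.

### 3.3 Analysis of examples

**Example 1 (An exactly solvable family).** The $K=2m$ labels form a left and a right copy of $\mathbb Z_m$. In source $e$, the input consists of a uniform left label $A$, the right label $B=A+e$, and a fair bit marking one of the two. The true label is the marked one with probability $1-\varepsilon$ and the other one with probability $\varepsilon\in(0,1/2]$.

All sources have uniform labels, and a single predictor is Bayes optimal in all of them. Nevertheless, forgetting the domain is costly.

**Proposition 1.** In Example 1, $R^*(b)=h(\varepsilon)+\varepsilon(\log m-b)$ for $0\le b\le\log m$.

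Each forgotten bit costs exactly $\varepsilon$ bits of risk. At $b=0$, an optimal representation outputs the marked label. It keeps the accuracy and the Bayes risk of each individual source. The whole price appears as disagreement between the sources' conditional label distributions: $I(Y;E\mid\Phi)=\varepsilon\log m$.

**Example 2 (Spread-out confusions).** Let $(p_1,p_2)=(1-\varepsilon,\varepsilon)$. In each source, let $(y_1,y_2)$ be a uniform oriented edge of some $\Delta$-regular graph on the labels. Then $\iota_{\{1\}}=\iota_{\{2\}}=0$ and $\iota_{\{1,2\}}=\log(K/\Delta)$.

Put $c'=\log\min(m,K/\Delta)$. Every $r$ has memory at least $c'-r_1-r_2$ and cost at least $\varepsilon(r_1+r_2)$. Taking $r_1=0$, $r_2=(c'-b)_+$ and all other coordinates equal to $c$ gives

$$F(b)=\varepsilon\,(c'-b)_+ .$$

The price falls as confusions become less specific to their source.

## 4 Multi-Source Domain Adaptation without Label Shift

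### 4.1 A closed form

With uniform labels, the worst case of $F$ depends only on the confidence profile. An optimal plan reveals the top $j$ labels and hides the others.

**Definition 3 (Top-$j$ frontier).** For $j\ge1$, let

$$a_j=\min\{M,(j-1)\kappa\},\qquad u_j(x)=\varepsilon_j(x)\min\{\kappa,\,M-a_j\}.$$

Let $V(b)$ be the infimum of $\mathbb E\,u_J(X)$ over randomized choices $J$ given $X$ with $\mathbb E\,a_J\le b$.

**Theorem 2 (The frontier without label shift).** Suppose every source has uniform labels, and let $L\in[K]$.

**(a)** $F(b)\le V(b)+L+c\,\eta_L$ for all $b\ge0$.

**(b)** If $(y_1,\dots,y_L)$ takes at most $\Delta K$ values in each source, then $F(b)\ge V(b)-\log(1+\Delta)-c\,\eta_L$ for all $b\ge0$.

Call a family *sparse* if it has uniform labels, satisfies the hypothesis of (b), and has $\eta_L=0$. Every confidence profile supported on $L$ labels occurs in a sparse family with $\Delta=1$: take $y_1$ uniform and independent of the profile, and let $y_i=y_1+i-1\bmod K$.

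In the three corollaries below, we take a sparse family after a random relabeling, on the event of Lemma 3. Constants may depend on $L$ and $\Delta$.

Let $\operatorname{err}(t)$ be the least probability of a wrong answer for a classifier that may abstain with probability at most $t$. This is the error–reject curve of Chow [3].

**Corollary 1 (Memorization and abstention).** Uniformly in $b$, we have $R^*(b)=V(b)\pm O(\log D)$. In particular,

$$R^*(0)=\varepsilon\log\min(m,K)\pm O(\log D).$$

If $K\ge m$, then for all $t\in[0,1]$ and $\lambda\ge0$,

$$R^*(t\log m)=\operatorname{err}(t)\log m\pm O(\log D),$$

$$\inf_\phi\big\{H(Y\mid\Phi)+\lambda I(E;\Phi)\big\}=\mathbb E\min\{\lambda,\,1-p_1(X)\}\cdot\log m\pm O(\log D).$$

Every distinguishable family with uniform labels and the same $m$, $K$ and confidence profile satisfies the corresponding upper bounds.

Thus, for $K\ge m$, the weight $\lambda$ of the DANN adversary acts as a rejection cost. An optimal plan keeps the full identity of the domain when $1-p_1(x)>\lambda$, and keeps none of it otherwise.

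Lemma 3 constrains every ranking of the labels, so it also applies to prediction sets.

**Corollary 2 (Top-$k$ error).** Suppose $K\ge m^2$ and $k<m$. Any rule that outputs $k$ labels from $\Phi$ misses the true label with probability at least

$$\varepsilon-\frac{I(E;\Phi)+O(\log D)}{\log(m/k)}.$$

From the raw input, $L$ labels always contain the truth.

### 4.2 Consequences for the Bayesian risk decomposition

The predictor in (1) is fitted to a single source. Averaging (1) over ordered pairs of domains gives

$$T(\phi)=\frac1{m^2}\sum_{s,t}R^t(f^s_\phi\circ\phi).$$

Each $f^s_\phi$ is one particular shared predictor, however it is extended outside the support of source $s$. Hence $T(\phi)\ge H(Y\mid\Phi)$. The gap can be infinite, as it is for the marked label in Example 1. A small modification of the representation closes it.

**Proposition 2 (Single-source predictors suffice).** Suppose the sources have the same label marginal. For every representation $Z$, there is a representation $\Phi=\phi(X)$ whose $m$ feature distributions are mutually absolutely continuous, with

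$$I(E;\Phi)\le I(E;Z),\qquad T(\phi)\le H(Y\mid Z)+H+\log D+2 .$$

So $R^*(b)$ is also the least averaged value of (1) at memory $b$, up to $H+\log D+2$.

**Corollary 3 (Singular and absolutely continuous shift).**

1. Some representation has no singular part between any two sources and has $T(\phi)=O(\log D)$.
2. Among representations with identical feature distributions, the infimum of
$$\frac1m\sum_sR^s(f^s_\phi\circ\phi)+\frac1{m^2}\sum_{s,t}\mathrm{KL}^{s,t}_\phi$$
is $\varepsilon\log\min(m,K)\pm O(\log D)$.

Wu et al. [13] suggested treating the two parts of the shift separately. Corollary 3 shows that the advantage of doing so is unbounded, even against the best aligned representation and with no label shift.

### 4.3 Overlapping sources and limitations

Under covariate shift, the closed form can be reached without knowing the domain of an input.

**Proposition 3 (No domain labels are needed).** Suppose the sources share the conditional law of $Y$ given $X$ and the marginal law of $Y$, with arbitrary supports. For every $b\ge0$, there is a representation, built from $m$ and the pooled law of $(X,Y)$ alone, with

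$$I(E;\Phi)\le b+H+O(\log D),\qquad H(Y\mid\Phi)\le V(b)+H+O(\log D).$$

Our results concern population risks and unrestricted representations. Risk is averaged over the $m$ domains being aligned, which may include unlabeled targets; we make no claim about other domains. If sources share their confusions, the true frontier can lie well below $F$. Apart from Proposition 1, the estimates are informative only when $m$ and $K$ are large.

## 5 Broader Impact

The results are mathematical. If $E$ is a protected attribute with many values, they show that hiding it can preserve accuracy while greatly enlarging prediction sets. An evaluation based on accuracy alone would miss this cost.

## A Proofs for Section 3

### A.1 Proof of Lemma 1

Part 1 is immediate from (2).

For part 2, suppose $i\in S$ and $r_i\ge c$. If $c=M$, the term of $S$ is at most $0$. If $c=\kappa$, then $\iota_S\le\iota_{S\setminus\{i\}}+\kappa$ shows that the term of $S$ is at most that of $S\setminus\{i\}$.

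For part 3, the first inequality is clear. Adding $\operatorname{mem}(x,r)$ to every coordinate of $r$ reduces the memory to zero and raises the cost by $\operatorname{mem}(x,r)$. Given a plan with mean memory $b'\in(b,b+s]$, make this change independently with probability $(b'-b)/b'$. The mean memory becomes $b$, and the cost rises by $b'-b\le s$. ∎

### A.2 Two tools

**Lemma 4 (Hiding an input).** Let $O$ be a finitely valued randomized function of $X$, and let $N=N(O)$ be a positive integer. Draw $N-1$ independent decoys from the pooled law of $X$ given $O$. Insert $X$ at a uniform position, and output $Z=(O,X_1,\dots,X_N)$. Then

$$I(E;Z)\le\mathbb E\log\Big(\frac mN+\frac{P_E(O)}{P(O)}\Big).$$

The sources need not be distinguishable.

*Proof.* Given $O$, the $N$ inputs are i.i.d., and the true position is uniform and independent of them. Hence

$$P(E=e\mid Z)=\frac1N\sum_{k=1}^N P(E=e\mid X=X_k).$$

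Condition on $E=e$, $X$ and $O$. The term of the true input is at most $1$. Each decoy term has mean $P(E=e\mid O)=P_e(O)/(mP(O))$. Apply Jensen's inequality to $I(E;Z)=\mathbb E\log\big(mP(E\mid Z)\big)$. ∎

**Lemma 5 (Meeting the budget).** For distinguishable sources, any representation $Z$ and any $b\ge0$,

$$R^*(b)\le H(Y\mid Z)+\big(I(E;Z)-b\big)_++\log D+4.$$

*Proof.* Write $I=I(E;Z)\le M$, and assume $I>b$. The strong functional representation lemma [8, Theorem 1] gives a random variable $W$, independent of $E$, such that $Z$ is a function of $(E,W)$ and

$$H(Z\mid W)\le I+\log(I+1)+4.$$

Draw $W$ from its conditional law given $(E,Z)$. This is a representation because $E$ is a function of $X$. It satisfies $H(Y\mid W)\le H(Y\mid Z)+H(Z\mid W)$.

Now output $W$ with probability $(I-b)/I$ and $Z$ otherwise, together with a flag indicating the choice. The memory is $b$, and the risk is as claimed. ∎

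### A.3 Proof of Lemma 2

**Rounding.** Take a plan with mean memory at most $b$ and cost at most $F(b)+1$. Cap its coordinates at $c$, set $r_i=c$ for $i>L$, and round $r_1,\dots,r_L$ up to integers. By Lemma 1, the memory does not increase.

Put $t=\lceil\operatorname{mem}(X,r)\rceil$, so that $\mathbb E\,t\le b+1$. The tuple $\theta=(t,r_1,\dots,r_L)$ takes at most $D^{L+1}$ values. Let

$$U=\{i\le L: r_i+t<M\}.$$

For a nonempty $S\subseteq U$, the second entry of the minimum in (2) exceeds $t$. Therefore

$$
\iota_S(X)-r(S)\le t\qquad\text{for all }S\subseteq U. \tag{4}
$$

**The representation.** For each $i\in U$, independently form a sequence $A_i$ of $2^{r_i}$ labels. It has $y_i(X)$ at a uniform position and independent uniform labels elsewhere. Let $O=(\theta,(A_i)_{i\in U})$. Obtain $Z$ from Lemma 4 with $N=\lceil m2^{-t}\rceil$.

**Memory.** Define a sub-probability on the values of $O$ by

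$$Q(\theta,A)=D^{-(L+1)}\prod_{i\in U}K^{-2^{r_i}}.$$

For a vector of positions $k=(k_i)_{i\in U}$, let $A_k$ be the tuple of labels at those positions. Summing over the possible true positions gives

$$\frac{P_e(\theta,A)}{Q(\theta,A)}\le D^{L+1}\,2^{-r(U)}\sum_kK^{|U|}\,P_e[y_U=A_k].$$

Condition on $X$ (which determines $E=e$), on $\theta$, and on the true positions. Group the vectors $k$ by the set $S$ of coordinates where they equal the true position. At most $2^{r(U)-r(S)}$ vectors belong to the group of $S$. For each of them, the entries of $A_k$ outside $S$ are independent and uniform, so its summand has mean $2^{\iota_S(X)}$. By (4),

$$\mathbb E\Big[\frac{P_E(O)}{Q(O)}\ \Big|\ X,\theta\Big]\le D^{L+1}\sum_{S\subseteq U}2^{\iota_S(X)-r(S)}\le D^{L+1}2^{L+t}.$$

Also, $\mathbb E[Q(O)/P(O)]\le1$. Lemma 4 and Jensen's inequality now yield

$$
\begin{aligned}
I(E;Z)&\le\mathbb E\log\Big(2^t+\frac{P_E(O)}{Q(O)}\Big)+\mathbb E\log\Big(1+\frac{Q(O)}{P(O)}\Big)\\
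&\le b+2+\log\big(1+2^LD^{L+1}\big).
\end{aligned}
$$

**Risk.** Predict with the equal mixture of the following distributions, of which there are at most $L+2$:

- the empirical distribution of $A_i$, for each $i\in U$;
- the average of the posteriors of $X_1,\dots,X_N$;
- the uniform distribution on $[K]$.

Suppose $Y=y_i(X)$. Apart from the mixing cost $\log(L+2)$, the loss is bounded as follows.

- If $i\in U$, it is at most $r_i$.
- If $i\le L$ and $i\notin U$, then $N\le2^{r_i}$, so it is at most $r_i+\log(1/p_i)$.
- If $i>L$, then $N\le m$ gives the bound $\min\{\kappa,M+\log(1/p_i)\}\le c+\log(1/p_i)$.

Rounding added at most $1$ to the cost, so

$$H(Y\mid Z)\le F(b)+2+c\,\eta_L+H+\log(L+2).$$

Lemma 5 completes the proof. ∎

### A.4 Proof of Lemma 3

We show that no ranking of the labels can assign high memory to many sources.

**Configurations.** A configuration consists of an integer $1\le t\le M$, a nonempty $S\subseteq[L]$, and integers $0\le r_i\le\min\{\lceil\kappa\rceil,M-t\}$ for $i\in S$. There are at most $n=D(D+1)^L$ configurations.

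Fix one, and put $s=|S|$ and $w=m2^{-t}\ge1$. Also fix sets $A_i\subseteq[K]$ of size $\min(K,2^{r_i})$ for $i\in S$. Since $2^{r_i}\le w$, there are at most $K^{Lw}$ choices of these sets.

Call a tuple $v$ *heavy* for source $e$ if, before relabeling,

$$K^sP_e[y_S=v]\ge2^{t+r(S)}.$$

Say that $e$ *hits* if some heavy $v$ has $\sigma_e(v_i)\in A_i$ for all $i\in S$.

**Few sources hit.** A source has at most $K^s2^{-t-r(S)}$ heavy tuples, and each has distinct entries. Hence

$$\Pr[e\text{ hits}]\le K^s2^{-t-r(S)}\cdot\frac{2^{r(S)}}{K(K-1)\cdots(K-s+1)}\le\frac{s^s}{s!}\,2^{-t}\le3^L2^{-t}.$$

These events are independent across sources, and the expected number of hits is at most $3^Lw$. By the Chernoff bound, a sum of independent indicators is at least $a$ with probability at most $2^{-a}$, whenever $a$ is at least six times its mean. Let

$$C=6\cdot3^L+L\kappa+\log(nmK).$$

For the fixed configuration, some choice of sets has at least $Cw$ hits with probability at most $K^{Lw}2^{-Cw}\le1/(nmK)$. So with probability at least $1-1/(mK)$, every configuration and every choice of sets has at most $Cm2^{-t}$ hits. We work on this event.

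**From counting to information.** Fix a ranking of $[K]$, and define $r$ as in the lemma. Let $g(e)$ be the largest value of $\operatorname{mem}(x,r)$ over the inputs $x$ of source $e$. This is a finite maximum, because by Lemma 1 the value depends only on $e$ and $y_{[L]}(x)$.

Suppose $g(e)\ge t$ for an integer $t\ge1$. Then some input and some nonempty $S\subseteq[L]$ satisfy

$$\iota_S-r(S)\ge t,\qquad \max_{i\in S}r_i\le M-t.$$

So $e$ hits the corresponding configuration, where $A_i$ consists of the top $\min(K,2^{r_i})$ labels of the ranking. These sets are determined by the ranking and the configuration. It follows that $|\{e:g(e)\ge t\}|\le nCm2^{-t}$, and therefore

$$\frac1m\sum_e2^{g(e)}\le2+\sum_{t=1}^{\lfloor M\rfloor}2^{t+1}\,nC\,2^{-t}\le2DnC .$$

Apply this to the ranking chosen at $\Phi=z$, and call the resulting function $g_z$. The Gibbs variational inequality gives

$$\mathbb E[g_z(E)\mid\Phi=z]\le\mathrm{KL}\big(P_{E\mid\Phi=z}\,\|\,\mathrm{Unif}[m]\big)+\log(2DnC).$$

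Average over $z$, and note that $\log(2DnC)=O(L\log D)$. ∎

### A.5 Proof of Theorem 1

Choose $L$ attaining $\Gamma$. Part (a) is Lemma 2.

For (b), work on the event of Lemma 3 and let $I(E;\Phi)\le b$. In the relabeled family, rank the labels by their pooled posterior given $\Phi$. A label of rank $k$ has posterior at most $1/k$. The true label is independent of $\Phi$ given $X$, so the vector $r$ of Lemma 3 satisfies

$$H(Y\mid\Phi)\ge\mathbb E\sum_{i\le L}p_i(r_i-1)\ge\mathbb E\sum_ip_ir_i-c\,\eta_L-1 .$$

This vector is a randomized function of $X$, so it is a plan. Its mean memory is at most $b+O(L\log D)$. By part 3 of Lemma 1, its cost is at least $F(b)-O(L\log D)$. ∎

### A.6 Proof of Proposition 1

Condition on $\Phi=z$. Let $q_{\rm left}$ and $q_{\rm right}$ be the conditional laws of $Y$ on the two sides. Given the input, $Y$ is on the left with probability $\omega\in\{\varepsilon,1-\varepsilon\}$. With all expectations conditional on $z$,

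$$
\begin{aligned}
H(Y\mid\Phi=z)&=h(\mathbb E\,\omega)+\mathbb E\Big[\omega\log\frac1{q_{\rm left}(A)}+(1-\omega)\log\frac1{q_{\rm right}(B)}\Big]\\
&\ge h(\varepsilon)+\varepsilon\,\mathbb E\log\frac1{q_{\rm left}(A)\,q_{\rm right}(B)}\\
&\ge h(\varepsilon)+\varepsilon H(A,B\mid\Phi=z).
\end{aligned}
$$

The pair $(A,B)$ determines $E$. Averaging over $z$ gives $H(Y\mid\Phi)\ge h(\varepsilon)+\varepsilon(M-I(E;\Phi))$.

For equality, output the input with probability $b/M$ and the marked label otherwise. The marked label is independent of $E$ and has risk $h(\varepsilon)+\varepsilon M$. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 2

Define $\operatorname{mem}^\circ$ and $F^\circ$ as in Definition 2, with $\iota_S$ replaced by $(|S|-1)\kappa$ for nonempty $S$. Lemma 1 holds for them with the same proof. We show that $F^\circ=V$, and then compare $F$ with $F^\circ$.

**Step 1: $F^\circ\le V$.** Set $r_i=0$ for $i\le j$ and $r_i=\min\{\kappa,M-a_j\}$ for $i>j$. The cost is $u_j$.

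Subsets of $[j]$ contribute at most $a_j$ to the memory. A set containing a coordinate equal to $M-a_j$ also contributes at most $a_j$. Coordinates equal to $\kappa$ can be ignored by Lemma 1. So the memory is at most $a_j$.

**Step 2: $F^\circ\ge V$.** Fix $x$ and $r$, and let $t=\operatorname{mem}^\circ(x,r)$. We find a random $J$ with $\mathbb E\,a_J\le t$ and $\mathbb E\,u_J\le\sum_ip_ir_i$. If $t=M$, any sufficiently large $J$ works.

Otherwise, write $t=(j-1)\kappa+\xi$ with $0\le\xi<\kappa$, so that $a_j=(j-1)\kappa$. Put

$$v=\min(\kappa,M-t),\qquad s_i=(v-r_i)_+,\qquad S=\{i:s_i>0\}.$$

If $|S|\le j$, then $\sum_is_i\le jv$. If $|S|\ge j+1$, we use $M-\max_{i\in S}r_i>t$, which forces $(|S|-1)\kappa-r(S)\le t$. This gives

$$\sum_is_i\le j\kappa+\xi-|S|(\kappa-v)\le jv+(\xi-\kappa+v).$$

In both cases, $\sum_is_i\le jv+(\xi-\kappa+v)_+$. Since $0\le s_i\le v$ and the $p_i$ are nonincreasing,

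$$\sum_ip_ir_i\ge v-\sum_ip_is_i\ge v\,\varepsilon_j-p_{j+1}(\xi-\kappa+v)_+=:\psi(\xi).$$

Put $B=M-a_j$, so that $v=\min(\kappa,B-\xi)$. Consider $\psi$ on the interval $[0,a_{j+1}-a_j]$.

- If $B\le\kappa$, then $\psi(\xi)=(B-\xi)\varepsilon_j$.
- If $B>\kappa$, then $\psi(\xi)=\min(\kappa,B-\xi)\,\varepsilon_{j+1}+p_{j+1}(\kappa-\xi)$.

In both cases, $\psi$ is concave, with endpoint values $u_j$ and $u_{j+1}$. Choose $J\in\{j,j+1\}$ with $\mathbb E\,a_J=t$. Then $\mathbb E\,u_J\le\psi(\xi)$, as required.

**Step 3: part (a).** Take a plan for $F^\circ$ and cap it at $c$. Raise the coordinates $i>L$ to $c$, and add $(\iota_{\{i\}})_+$ to $r_i$ for each $i\le L$.

For $i\in S$, we have $\iota_S\le\iota_{\{i\}}+(|S|-1)\kappa$. Thus the memory of the new plan is at most $\operatorname{mem}^\circ$ of the old one.

Uniform labels give $\mathbb E_e[p_i\mathbf 1\{y_i=y\}]\le P_e[Y=y]=1/K$. By Jensen's inequality,

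$$\mathbb E_e\big[p_i\,(\iota_{\{i\}})_+\big]\le\frac1K\sum_y\log\big(1+KP_e[y_i=y]\big)\le1.$$

So the cost rises by at most $L+c\,\eta_L$.

**Step 4: part (b).** For $x$ in source $e$, let

$$d(x)=\Big(\log\frac1{K\,P_e[y_{[L]}(X)=y_{[L]}(x)]}\Big)_+ .$$

The hypothesis and Jensen's inequality give

$$
\mathbb E\,d\le\log(1+\Delta),\qquad \iota_S\ge(|S|-1)\kappa-d\quad\text{for }\emptyset\ne S\subseteq[L]. \tag{5}
$$

Take a plan for $F$, cap it at $c$, and raise the coordinates $i>L$ to $c$. By (5) and Lemma 1, its new $\operatorname{mem}^\circ$ is at most its old memory plus $d$. Hence

$$F^\circ\big(b+\log(1+\Delta)\big)\le F(b)+c\,\eta_L.$$

Apply part 3 of Lemma 1 to $F^\circ$. ∎

### B.2 Proofs of Corollaries 1 and 2

For Corollary 1, note that $\eta_L=0$ and $H\le\log L$. The proof of Theorem 1 with this $L$, together with Theorem 2, gives $R^*=V\pm O(\log D)$. The upper bound uses neither the bound on the number of lists nor the relabeling.

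At $b=0$, we must have $J=1$, so $V(0)=\varepsilon c$. If $K\ge m$, the only pairs $(a_j,u_j)$ are $(0,(1-p_1)M)$ and $(M,0)$. They correspond to answering and abstaining, so $V(tM)=\operatorname{err}(t)M$. Minimizing $u_j+\lambda a_j$ separately at each input gives the formula for the DANN objective.

For Corollary 2, extend the $k$ output labels to a ranking, and take $r$ from Lemma 3. Let $\mathcal A$ be the event that at least two of the $L$ most likely labels of $X$ are output. On $\mathcal A$, apply (5) to such a pair. Since $\kappa\ge2M$,

$$\operatorname{mem}(X,r)\ge\min\{\kappa-d-2\log k-2,\ M-\log k-1\}\ge\log(m/k)-d-2 .$$

Lemma 3 therefore gives $\Pr[\mathcal A]\log(m/k)\le I(E;\Phi)+O(\log D)$. Outside $\mathcal A$, the output has posterior mass at most $p_1(X)$ given the input. So it contains $Y$ with probability at most $1-\varepsilon+\Pr[\mathcal A]$. ∎

### B.3 Proofs of Proposition 2 and Corollary 3

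Let $\pi$ be the common label marginal. Let $\nu$ be the pooled law of $Z$, and let $q(y\mid z)$ be its pooled posterior. Put $\beta=1/D$. Define $\Phi$ by applying the encoder of $Z$ to one of three inputs, without revealing which:

1. With probability $1-2\beta$, use $X$.
2. With probability $\beta$, draw $Y'$ from the posterior of $X$, and use a fresh pooled input of class $Y'$.
3. With probability $\beta$, use an independent pooled input.

In every source, $Y'$ has law $\pi$. So in the last two cases the output has law $\nu$, whatever the source. Convexity of mutual information in the channel gives $I(E;\Phi)\le I(E;Z)$. The pooled law of $\Phi$ is $\nu$, and its law in source $s$ has a density $g_s\in[2\beta,m]$ with respect to $\nu$. This proves mutual absolute continuity.

Let $\alpha_s(y)=P_s[Y'=y\mid Y=y]$. The second and third cases give, respectively,

$$f^s_\phi(y\mid z)\ge\frac{\beta\,\alpha_s(y)\,q(y\mid z)}{g_s(z)},\qquad f^s_\phi(y\mid z)\ge\frac{\beta\,\pi(y)}{g_s(z)}.$$

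Evaluate $f^s_\phi$ on a pooled example. Use the first bound when that example is encoded by case 1, and the second bound otherwise. This yields

$$\frac1m\sum_tR^t(f^s_\phi\circ\phi)\le\log\frac1\beta+\int\log g_s\,d\nu+H(Y\mid Z)+\mathbb E_\pi\log\frac1{\alpha_s(Y)}+2\beta\kappa .$$

By Jensen's inequality, $\int\log g_s\,d\nu\le0$ and $\mathbb E_\pi\log(1/\alpha_s(Y))\le H(Y\mid X,E=s)$. Also, $2\beta\kappa\le2$. Averaging over $s$ proves Proposition 2.

For part 1 of Corollary 3, take $Z=X$.

For part 2, recall the definitions in [13]. Let $\nu_e$ be the feature distribution of source $e$, and let $H_e(z)=H(Y\mid\Phi=z,E=e)$. Then

$$\mu^{s,t}_\phi=\int H_s\,d(\nu_t-\nu_s),\qquad \delta^{s,t}_\phi=\int(H_t-H_s)\,d\nu_t.$$

With identical feature distributions, $\mu^{s,t}_\phi=0$ and $\delta^{s,t}_\phi=-\delta^{t,s}_\phi$. By (1), the expression in part 2 equals $T(\phi)$. Proposition 2 places its infimum between $R^*(0)$ and $R^*(0)+H+\log D+2$. Corollary 1 finishes the proof. ∎

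### B.4 Proof of Proposition 3

Let $\pi$ be the common label marginal. Choose $J$ with $\mathbb E\,a_J\le b$ and $\mathbb E\,u_J\le V(b)+1$. We may assume $J\le\min\{K,1+\lceil M/\kappa\rceil\}\le D$, since larger values bring no gain. Apply Lemma 4 with

$$O=(J,y_1,\dots,y_J),\qquad N=\lceil m2^{-a_J}\rceil,$$

and call the output $\Phi$.

Put $W=P_E(O)/P(O)\le m$. The lemma gives

$$I(E;\Phi)\le\mathbb E\log(2^{a_J}+W)\le b+\mathbb E\log\big(2+WK^{1-J}\big).$$

For $o=(j,v_1,\dots,v_j)$, the shared posterior gives

$$\mathbb E_e[p_1\mathbf 1\{O=o\}]=P_e[O=o,\,Y=v_1]\le\pi(v_1).$$

Summing over the values $o$ with $P(o)>0$, we obtain

$$\mathbb E\big[p_1WK^{1-J}\big]\le\sum_o\pi(v_1)K^{1-j}\cdot\frac1m\sum_e\frac{P_e(o)}{P(o)}\le D.$$

Since $\mathbb E\log(1/p_1)\le H$, Jensen's inequality gives $I(E;\Phi)\le b+H+\log(2+D)$.

Predict with the equal mixture of three distributions: uniform on the $J$ revealed labels, uniform on $[K]$, and the average posterior of the $N$ inputs. If $Y$ is among the revealed labels, the loss is at most $\log(3D)$. If $Y=y_i$ with $i>J$, it is at most

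$$\log3+\min\{\kappa,M-a_J\}+1+\log(1/p_i).$$

Hence $H(Y\mid\Phi)\le V(b)+H+O(\log D)$. ∎

## C More Related Work

**Invariance and accuracy.** Akuzawa et al. [1] ask how much invariance is compatible with full accuracy, and attribute the limit to dependence between domain and label. Nguyen et al. [10] show that adding domains can only reduce the label information available under class-conditional invariance. That is a different constraint, and the conclusion is qualitative. Ruan et al. [12] characterize optimal representations under covariate shift by risk minimization and matching supports. Part 1 of Corollary 3 is in the same spirit, and part 2 quantifies the cost of matching distributions instead. Feldman [5] proves that memorizing training *examples* can be necessary for accuracy. Our lower bounds concern the identity of the *distribution*, and persist with infinite data.

**Information-theoretic tools.** The frontier $R^*$ is a privacy–utility trade-off of the kind studied through the privacy funnel [9]. Functional representation lemmas [8] are an established source of achievability bounds for such problems (see, for example, [14]), and Lemma 5 is an application of this kind. Hiding a sample among decoys, as in Lemma 4, is the classical case of the convex-split technique [2]. The subset conditions (4) have the form of those in the multivariate covering lemma [4].

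To our knowledge, the new ingredients are the combination of these two kinds of hiding in (2), and the converse in Lemma 3, which shows that no representation does substantially better.
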